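# On optimization with spectral constraints and a fixed number of linear constraints

Claude

*Autonomous unpublished manuscript*

We consider optimization over matrices that are restricted by conditions on their eigenvalues or singular values and by $m$ linear constraints. The general setting is a polar representation of a compact connected group. If the active constraint gradients are linearly independent, then the Hessian of the Lagrangian on the orbit of a global solution has at most $m-1$ negative eigenvalues, which extends a theorem of Yuan. For fixed $m$ we prove that the whole group can be replaced, up to an error $\varepsilon$, by polynomially many rational functions of $m$ variables. A randomized algorithm constructs them in time polynomial in the input length and $\log(1/\varepsilon)$. Consequently, problems in which each eigenvalue lies in a given interval can be solved globally in such time, with error $\varepsilon$ in feasibility and value. Problems with arbitrary bounded spectral constraints reduce approximately to problems in the eigenvalues alone, whose number is polynomial in the input length and $1/\varepsilon$.

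*Key words:* Global optimization, spectral constraints, orthogonality constraints, Hessian of the Lagrangian, polar representations.

## 1. Introduction

Let $G\subset SO(n)$ be a compact connected group. The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ f^{\mathrm T}x \tag{1.1}$$

subject to

$$x\in G\Lambda=\{gc\mid g\in G,\ c\in\Lambda\}, \tag{1.2}$$

$$A^{\mathrm T}x\le b, \tag{1.3}$$

where $A\in\mathbb R^{n\times m}$, $m\ge1$, and any of the inequalities (1.3) may be equations. In the main example $x$ is a symmetric matrix, $G$ acts by orthogonal similarity and $\Lambda$ consists of diagonal matrices. Then (1.2) is an arbitrary condition on the eigenvalues.

A point is *regular* if its orbit has the largest possible dimension $r$. We fix a regular point $z_0$ and let $\mathfrak a$ be the normal space of its orbit at $z_0$. Throughout, $G$ is assumed to be *polar*, which means that $\mathfrak a$ meets all orbits orthogonally. Let $C$ be the component of the regular points of $\mathfrak a$ that contains $z_0$. The orbit of any $x$ meets the closure $\bar C$ in one point $c(x)$. In the main example $c(x)$ is the diagonal matrix of the ordered eigenvalues.

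Polar groups include similarity of symmetric, Hermitian and skew-symmetric matrices, two-sided rotation of real and complex rectangular matrices, and products of any number of these. A space of matrices may be regarded as a subspace of $\mathbb R^n$ on whose complement $G$ acts trivially. Thus the orbits include all sets of matrices with given eigenvalues or singular values, with the sign of the determinant fixed for singular values of real square matrices. Spheres, rotation groups, and the Stiefel, Grassmann and flag manifolds are special cases.

After homogenization, the subproblem of Celis, Dennis and Tapia (1985) is the case $m=2$ on the orbit of rank one projectors. Yuan (1990) proved that the Hessian of its Lagrangian has at most one negative eigenvalue at a global solution if the multipliers are unique. See Agrachev and Lerario (2012) for the general relation between such indices and the topology of quadratic systems. The subproblem can have a duality gap (Ai and Zhang, 2009). It is nevertheless solvable in polynomial time, as are problems with any fixed number of quadratic constraints (Barvinok, 1993; Grigoriev and Pasechnik, 2005; Bienstock, 2016). These algorithms make no use of Yuan's bound, because they can afford to examine all stationary points.

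On larger orbits this is no longer possible. If $N$ distinct eigenvalues are prescribed, the Lagrangian has at least $N!$ stationary points for each choice of the multipliers. Writing out the orthogonality conditions gives $N(N+1)/2$ quadratic constraints, so the algorithms above need exponential time.

The closest published results that we know are the following.

- Without (1.3), the problem reduces to one in the eigenvalues (Lewis, 1996; Garner, Lerman and Zhang, 2024a). With side constraints, Garner, Lerman and Zhang (2024b) give a local method.
- One constraint on an orbit can be handled through the convexity of planar images (Westwick, 1975; Ramachandran, Shu and Wang, 2023). This convexity fails in three dimensions.
- On the Stiefel manifold of $N\times p$ matrices, a convex relaxation is exact if $p\le N-m$ (Song and Xia, 2023).
- For projectors of rank $p$, Tantipongpipat et al. (2019) give an algorithm with exponent $O(m+p^2)$.
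- If $m$ is unrestricted, the problem is NP-hard on the Stiefel, Grassmann and flag manifolds (Lai, Lim and Tang, 2025). Tang et al. (2026) solve quadratic programs on them under spectral gap conditions.

Our main result, Theorem 3.1, replaces the group by rational functions of $m$ variables, simultaneously for all orbits and with no nondegeneracy assumption on the data. It has two consequences for fixed $m$, both by randomized algorithms and both allowing an error $\varepsilon$ in the constraints. First, (1.1)–(1.3) is solvable in time polynomial in the input length and $\log(1/\varepsilon)$ when the spectrum is prescribed or confined to intervals (Theorem 3.2). Secondly, a list of group elements, of length polynomial in the input length and $1/\varepsilon$, serves for every $\Lambda$ in the unit ball (Theorem 3.3). In the main example this is a list of eigenvector bases that is computed before the spectral constraints are known.

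Two facts lie behind these results. A bound on the negative eigenvalues of the Hessian excludes all but polynomially many stationary points. Moreover, as the multipliers vary, the stationary points obey a *linear* differential equation with coefficients of low degree. These properties are established in Section 2, the algorithms are given in Section 3, and the assumptions are discussed in Section 4.

## 2. Properties of the problem

A compact submanifold $M\subset\mathbb R^n$ is *tight* if, for almost every linear function and each of its regular values, the inclusion of the sublevel set into $M$ is injective in homology modulo 2. Orbits of polar groups are tight (Bott and Samelson, 1958; Hsiang, Palais and Terng, 1988). Hence the next theorem applies to the orbit of any solution of (1.1)–(1.3).

**Theorem 2.1.** *Let $x^*$ be a global minimizer of $f^{\mathrm T}x$ on a tight manifold $M$ subject to (1.3). Suppose that the gradients on $M$ of the active constraints are linearly independent at $x^*$. Then the Hessian on $M$ of the Lagrangian has at most $m-1$ negative eigenvalues at $x^*$.*

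**Proof.** Let $\phi(x)=f^{\mathrm T}x+\lambda^{\mathrm T}(A^{\mathrm T}x-b)$ be the Lagrangian, and suppose that its Hessian is negative definite on a tangent subspace $Y$ of dimension $m$. By the second order necessary condition, no nonzero vector of $Y$ is orthogonal to all active gradients. So all $m$ constraints are active, and $A^{\mathrm T}$ is invertible on $Y$.

Take a small $m$-dimensional disc $B\subset M$ that is tangent to $Y$ at $x^*$. Then $\phi<\phi(x^*)$ on $\partial B$. The map $\psi(x)=A^{\mathrm T}x-b$ sends $\partial B$ to a nonzero class in $H_{m-1}(\mathbb R^m\setminus\{0\};\mathbb Z_2)$.

Choose a sublevel set $M'$ of a linear function close to $\phi$, as in the definition of tightness, such that

$$\partial B\subset M'\subset\{x\in M\mid\phi(x)<\phi(x^*)\}.$$

The cycle $\partial B$ bounds in $M$, and therefore it bounds in $M'$. Global optimality implies that $\psi$ has no zero in $M'$. Hence $\psi(\partial B)$ bounds in $\mathbb R^m\setminus\{0\}$, a contradiction. □

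This argument extends Yuan's observation that a circle and an ellipse which cross once must meet again. To recover his theorem, use the coordinates $d\mapsto(1,d)(1,d)^{\mathrm T}/(1+\|d\|^2)$ on the rank one projectors, and subtract the optimal value from the objective. The Lagrangian is then divided by $1+\|d\|^2$, which leaves the inertia of its Hessian at the solution unchanged.

The bound is attained for each $m\ge2$. On $S^{m-1}\times S^1$, minimize $x_m+y_2$ subject to $x_1=\dots=x_{m-1}=0$ and $x_m+y_1=1$. The solution has $x_m=1$ and $y_2=-1$, the multipliers are zero, and there are $m-1$ negative eigenvalues.

We next recall the structure of polar groups, excluding the trivial case $r=0$. By Dadok (1985), $G$ has the same orbits as the connected isotropy group $K$ of a symmetric space, extended trivially to the fixed vectors. The group $K$ is used only in proofs. Let $\mathfrak k$ be its Lie algebra, let $K_0$ be the subgroup fixing $\mathfrak a$ pointwise, and let $R\subset\mathfrak a$ be the set of positive restricted roots. The following facts are standard (Helgason, 1978, 1984).

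**(F1)** There are orthogonal decompositions $\mathbb R^n=\mathfrak a\oplus\bigoplus_{\alpha\in R}V_\alpha$ and $\mathfrak k=\mathfrak k_0\oplus\bigoplus_{\alpha\in R}\mathfrak k_\alpha$, with $\mathfrak k_0\mathfrak a=0$. There are isometries $\xi\mapsto v_\xi$ from $\mathfrak k_\alpha$ onto $V_\alpha$ such that

$$\xi\zeta=(\alpha^{\mathrm T}\zeta)\,v_\xi,\qquad \xi\in\mathfrak k_\alpha,\ \zeta\in\mathfrak a. \tag{2.1}$$

Root lengths in an irreducible factor differ by a ratio of at most 2. We scale the invariant inner product of $\mathfrak k$ on each factor so that $\frac12\le\|\alpha\|\le1$.

**(F2)** We have $C=\{\zeta\in\mathfrak a\mid\alpha^{\mathrm T}\zeta>0,\ \alpha\in R\}$. The map $(kK_0,\zeta)\mapsto k\zeta$ is a diffeomorphism from $K/K_0\times C$ onto the set of regular points, which has full measure. Its Jacobian is $\prod_\alpha(\alpha^{\mathrm T}\zeta)^{\dim V_\alpha}$.

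**(F3)** The reflections of $\mathfrak a$ in the roots generate a finite group $W$, whose elements are restrictions of elements of $K$. Each orbit meets $\mathfrak a$ in one $W$-orbit and meets $\bar C$ in one point.

**(F4)** If $z$ is normal to the orbit of $x$ at $x$, then one element of $K$ moves both $x$ and $z$ into $\mathfrak a$.

Let $W_m$ be the set of products of at most $m$ reflections. There are at most $n$ positive roots, so $|W_m|\le(n+1)^m$.

**Lemma 2.2.** *Let $z=k\zeta$ with $k\in K$ and $\zeta\in C$, and let $c\in\bar C$. Every stationary point of $-z^{\mathrm T}x$ on $Gc$ at which the Hessian has at most $m$ negative eigenvalues has the form $kwc$ with $w\in W_m$. In particular, $kc$ is the only maximizer of $z^{\mathrm T}x$ on $Gc$.*

**Proof.** We may take $k=I$. Stationarity means $\zeta^{\mathrm T}\xi x=0$ for all $\xi\in\mathfrak k$, which by skew-symmetry says that $x\in\mathfrak a$. The second derivative of $-\zeta^{\mathrm T}\exp(t\xi)x$ at $t=0$ is

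$$(\xi\zeta)^{\mathrm T}(\xi x)=\sum_\alpha(\alpha^{\mathrm T}\zeta)(\alpha^{\mathrm T}x)\|\xi_\alpha\|^2,$$

where $\xi_\alpha$ is the component of $\xi$ in $\mathfrak k_\alpha$. So at most $m$ positive roots satisfy $\alpha^{\mathrm T}x<0$.

If any does, then a simple root does. Reflection in that root permutes the positive roots that are not its multiples, and thus lowers their number. After at most $m$ reflections we reach $\bar C$, and hence $c$. The last statement is the case $m=0$. □

We note two consequences. By continuity, $x^{\mathrm T}x'\le c(x)^{\mathrm T}c(x')$ for all $x$ and $x'$, and so

$$\|c(x)-c(x')\|\le\|x-x'\|. \tag{2.2}$$

Also, each $k\in K$ agrees on $\mathfrak a$ with some $g\in G$. Indeed, if $gz_0=kz_0$, then $gc=kc$ for all $c\in\bar C$ by the uniqueness of the maximizer.

For $z=k\zeta$ with $\zeta\in\mathfrak a$, put $d(z)=\min_\alpha|\alpha^{\mathrm T}\zeta|$. By (2.1), this is the $r$th singular value of the map $S(z):\xi\mapsto\xi z$, and $\|S(z)\|\le\|z\|$. Therefore

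$$|d(z)-d(z')|\le\|z-z'\|, \tag{2.3}$$

and $z$ is regular exactly when $d(z)>0$.

For regular $z$, let $\Pi(z)$ be the orthogonal projector onto the normal space of the orbit at $z$, and put $\Pi_0=\Pi(z_0)$. Define

$$T(k\zeta)=k\Pi_0,\qquad k\in K,\ \zeta\in C. \tag{2.4}$$

Then $TT^{\mathrm T}=\Pi$ and $T^{\mathrm T}T=\Pi_0$. The stationary points in Lemma 2.2 are $T(z)wc$.

The algebraic degree of $T$ can be exponential, but $\Pi$ is a rational function of low degree. To see this, let $E_1,\dots,E_s$ span the Lie algebra of $G$, and put $B(z)=\sum_iE_izz^{\mathrm T}E_i^{\mathrm T}$. Write $\det(\lambda I+B(z))=\lambda^{n-r}\chi_z(\lambda)$ and $\Delta(z)=\chi_z(0)$. Then $z$ is regular exactly when $\Delta(z)>0$, and

$$\Pi(z)=\chi_z(-B(z))/\Delta(z). \tag{2.5}$$

The numerator and denominator have degree $2r$. We also use the rational function $\kappa(z)=\sum_i\|\partial\Pi/\partial z_i\|_F^2$.

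**Lemma 2.3.** *Along any smooth path of regular points,*

$$T'=\Pi'T,\qquad\|T'\|\le\|z'\|/d(z). \tag{2.6}$$

*At every regular point,*

$$\frac1{2d(z)^2}\le\kappa(z)\le\frac{2n}{d(z)^2}. \tag{2.7}$$

**Proof.** By equivariance it suffices to work at $z=\zeta\in C$. Both $T$ and $\Pi$ are constant in the directions of $\mathfrak a$. A vector $v\in V_\alpha$ is the velocity of $\exp(t\xi)\zeta$, where $v_\xi=v/\alpha^{\mathrm T}\zeta$. In this direction

$$T'=\xi\Pi_0=\frac{v\alpha^{\mathrm T}}{\alpha^{\mathrm T}\zeta},\qquad\Pi'=\frac{v\alpha^{\mathrm T}+\alpha v^{\mathrm T}}{\alpha^{\mathrm T}\zeta}. \tag{2.8}$$

Linearity and the orthogonality of the spaces $V_\alpha$ give (2.6). They also give $\kappa=2\sum_\alpha\dim V_\alpha\,\|\alpha\|^2/(\alpha^{\mathrm T}\zeta)^2$, which implies (2.7). □

Equation (2.6) is the transport equation of Kato (1950). We solve it by successive Taylor expansions, a familiar method for linear equations (see Chudnovsky and Chudnovsky, 1990). Call the step from $z$ to $z+v$ *short* if

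$$\Delta(z)>0,\qquad512\,\kappa(z)\|v\|^2\le1. \tag{2.9}$$

By (2.7), a short step has $\|v\|\le d(z)/16$. Conversely, a step from a regular point is short if

$$\|v\|\le d(z)/(32\sqrt n). \tag{2.10}$$

**Lemma 2.4.** *For each $q\ge1$ there is a matrix function $U^{(q)}(z,v)$, with denominator $\Delta(z)^{2q+1}$ and a numerator of degree $O(nq)$, such that every short step satisfies*

$$\|U^{(q)}(z,v)-T(z+v)T(z)^{\mathrm T}\|\le e^52^{-q}.$$

**Proof.** The function $U(\tau)=T(z+\tau v)T(z)^{\mathrm T}$ satisfies $U'=\Pi'U$ and $U(0)=\Pi(z)$. If $P_j$ are the Taylor coefficients of $\Pi(z+\tau v)$, then those of $U$ are given by

$$U_0=P_0,\qquad jU_j=\sum_{i=1}^jiP_iU_{j-i}. \tag{2.11}$$

Put $U^{(q)}=U_0+\dots+U_q$. By (2.5), $P_j$ has denominator $\Delta(z)^{j+1}$, and the claims about the denominator and the degree follow by induction.

For the error bound, choose $Y:\mathbb R^r\to\mathfrak k$ with $\|Y\|=1/d(z)$ such that $S(z)Y$ has orthonormal columns. Let $F(\tau)=S(z+\tau v)Y$. For complex $|\tau|\le4$ we have $\|F(\tau)-F(0)\|\le\frac14$, and so $\|F^{\mathrm T}F-I\|\le\frac9{16}$. For real $\tau$ the columns of $F$ span the tangent space of the orbit. Hence

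$$I-F(F^{\mathrm T}F)^{-1}F^{\mathrm T}$$

is a holomorphic extension of $\Pi(z+\tau v)$ to this disc, with norm less than 5.

On $|\tau|\le2$, Cauchy's estimate gives $\|\Pi'\|\le\frac52$, and Gronwall's inequality then gives $\|U\|\le e^5$. Thus $\|U_j\|\le e^52^{-j}$, and we sum over $j>q$. □

We need paths that stay away from the nonregular points. The exponent 2 in the next estimate is what allows a random path to do so.

**Lemma 2.5.** *Let $z\in\mathbb R^n$, let $t,\eta>0$, and let $u$ be uniform in $[-1,1]^n$. Then*

$$\Pr\{d(z+tu)\le\eta t\}\le22\,n^4\eta^2.$$

**Proof.** Let $\rho$ be the sum of $\alpha/\|\alpha\|^2$ over the indivisible positive roots. Then $\|\rho\|\le2n$, and $\alpha^{\mathrm T}\rho=1$ for every simple root. For $\sigma\ge0$ and $\zeta\in C$, define $\Psi_\sigma(k\zeta)=k(\zeta+\sigma\rho)$.

This map is injective and moves each point by at most $2n\sigma$. On $C$ the minimum defining $d$ is attained at a simple root, so $\Psi_\sigma$ increases $d$ by exactly $\sigma$. By (F2), its Jacobian is at least $1+\sigma/d$.

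Let $Q=z+t[-1,1]^n$, and let $Z$ be the part of $Q$ where $0<d\le\eta t$. The sets $\Psi_{j\eta t}(Z)$, for integers $0\le j\le1/(2n^2\eta)$, are disjoint. They have volumes at least $(1+j)\operatorname{vol}Z$, and they lie in the cube obtained by enlarging $Q$ by the factor $1+1/n$. Summing over $j$ gives $\operatorname{vol}Z/(8n^4\eta^2)\le e\operatorname{vol}Q$. □

The last lemma of this section shows that every value of $A^{\mathrm T}x$ is nearly attained at one of the stationary points of Lemma 2.2.

**Lemma 2.6.** *Let $\|A\|\le1$, $\|x\|=1$ and $0<\varepsilon<1$. Suppose that*

$$\delta=\frac{\varepsilon^2}{16n},\qquad0<\gamma\le\frac1{32n}\Big(\frac{\delta}{20n^2}\Big)^n, \tag{2.12}$$

*and let $p$ be uniform in $[-\delta,\delta]^n$. With probability at least $\frac78$ there exist $\omega\in\mathbb R^m$ and $w\in W_m$ such that*

$$\|\omega\|\le\varepsilon/2,\qquad d(p+A\omega)>\gamma,\qquad A^{\mathrm T}T(p+A\omega)\,w\,c(x)=A^{\mathrm T}x-\omega.$$

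**Proof.** Put $c=c(x)$ and $y=A^{\mathrm T}x$. Let $x'$ minimize

$$\tfrac12\|A^{\mathrm T}x'-y\|^2-p^{\mathrm T}x' \tag{2.13}$$

on $Gc$, and set $\omega=y-A^{\mathrm T}x'$ and $z=p+A\omega$. Comparison with $x$ gives $\|\omega\|^2\le4\|p\|\le\varepsilon^2/4$, so $\|z\|\le\frac9{16}$.

The gradient of (2.13) at $x'$ is $-z$. Thus $x'$ is stationary on $Gc$ for the linear function with gradient $-z$. The Hessians of these two functions on $Gc$ differ by a form of rank at most $m$, and that of (2.13) is positive semidefinite. If $d(z)>\gamma$, the conclusion therefore follows from Lemma 2.2.

Suppose that $d(z)\le\gamma$. By (F3) and (F4), we can write $x'=kc$ and $z=k\zeta$, with $\zeta$ in

$$Z=\{\zeta\in\mathfrak a\mid\|\zeta\|\le1,\ \min_\alpha|\alpha^{\mathrm T}\zeta|\le\gamma\}.$$

So $p$ lies in the image of the map

$$K/K_0\times Z\to\mathbb R^n,\qquad(kK_0,\zeta)\mapsto k\zeta-A(y-A^{\mathrm T}kc).$$

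The domain has dimension $n$, and by (2.1) the derivative has norm at most 2. The set $Z$ is covered by at most $n$ slabs of width $4\gamma$, so $\operatorname{vol}Z\le4n\gamma2^n$.

To bound $\operatorname{vol}(K/K_0)$, apply (F2) to the unit ball of $\mathfrak a$ centred at $2\rho$. This ball has volume at least $n^{-n}$, the Jacobian on it is at least 1, and its orbits lie in a cube of side $10n$. Hence $\operatorname{vol}(K/K_0)\le(10n^2)^n$.

The image thus has volume at most $4n\gamma(40n^2)^n\le\frac18(2\delta)^n$. □

## 3. Reduction to $m$ variables

From now on all data are rational. The group is given by the matrices $E_1,\dots,E_s$ and the regular point $z_0$, scaled so that $\|z_0\|\le1$. We write $L$ for the length of the input, with degrees of polynomials counted in unary, and put $L_\varepsilon=L+\log(1/\varepsilon)$. Constants in $O(\cdot)$ are absolute.

**Theorem 3.1.** *Let $G$ be compact, connected and polar, let $\|A\|\le1$, and let $0<\varepsilon<1$. A randomized algorithm constructs, in $L_\varepsilon^{O(m)}$ bit operations, semialgebraic sets $D_i\subset\mathbb R^m$ and rational maps $\Phi_i:D_i\to\mathbb R^{n\times n}$ with the following properties.*

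*(a) For every $i$ and every $\omega\in D_i$ there is a $g\in G$ with $\|\Phi_i(\omega)-g\Pi_0\|\le\varepsilon$.*

*(b) With probability at least $\frac34$, the following holds for all $x\in\mathbb R^n$ simultaneously: there are $i$ and $\omega\in D_i$ with*

$$\|A^{\mathrm T}\Phi_i(\omega)c(x)-A^{\mathrm T}x\|\le\varepsilon\|x\|. \tag{3.1}$$

*Each pair $(D_i,\Phi_i)$ is described by $L_\varepsilon^{O(1)}$ polynomials, whose degrees and coefficient lengths are $L_\varepsilon^{O(1)}$.*

**Proof.** We obtain errors of at most $6\varepsilon$, which is sufficient.

*The reflections.* For $c\in\mathfrak a$, let $H_cv$ be the derivative of $\Pi(z)c$ at $z_0$ in the direction $v$. By (2.8), $H_c$ vanishes on $\mathfrak a$ and acts on $V_\alpha$ as the scalar $\alpha^{\mathrm T}c/\alpha^{\mathrm T}z_0$. For rational $c$ it can be computed from (2.5).

Take a rational basis $c_j$ of $\mathfrak a$. Among the vectors $c=\sum_j\sigma^jc_j$, $\sigma=1,\dots,n^3+1$, choose one for which $H_c$ has the most distinct eigenvalues. Two distinct joint eigenvalues of the $H_{c_j}$ give equal eigenvalues of $H_c$ for at most $n$ values of $\sigma$. So the eigenspaces of the chosen $H_c$ are the joint eigenspaces.

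For each eigenvalue, an eigenvector can be computed over the number field that it generates. This gives the corresponding vector $\alpha/\alpha^{\mathrm T}z_0$, if it is not zero. Hence all reflections can be approximated in polynomial time. For each product $w$ of at most $m$ of them, we compute a rational matrix $\hat w$ with $\|\hat w-w\Pi_0\|\le\varepsilon$.

*One trial.* Let $\ell$ be the least positive integer for which

$$\gamma=2^{-\ell},\qquad\eta=(10^6n^5\ell)^{-1}$$

satisfy (2.12) and

$$\gamma\le\eta/(128n),\qquad2\kappa(z_0)\gamma^2\le1. \tag{3.2}$$

Then $\ell=L_\varepsilon^{O(1)}$, and $d(z_0)\ge\gamma$ by (2.7). Put $\theta=\eta/(32n)$ and $J=3\ell/\theta+1$, and define

$$t_0=0,\qquad t_j=\gamma^2(1+\theta)^{j-1},\quad j=1,\dots,J.$$

Note that $t_J\ge1/\gamma$ and $J\le97n\ell/\eta$.

Let $\tilde p$ and $\tilde u$ be independent and uniform in $[-\delta,\delta]^n$ and $[-1,1]^n$. The algorithm draws only their leading digits, obtaining rational vectors $p$ and $u\in[-1,1]^n$ with

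$$\|p-\tilde p\|\le\varepsilon\gamma/4,\qquad\|u-\tilde u\|\le\eta.$$

Put $z(\omega)=p+A\omega$, and consider the polygonal path with vertices

$$z_0+t_0u,\ \dots,\ z_0+t_Ju,\quad z(\omega)+t_Ju,\ \dots,\ z(\omega)+t_0u. \tag{3.3}$$

It leads from $z_0$ to $z(\omega)$ in $2J+1$ steps. Let $D$ be the set of $\omega$ for which all the steps are short. By (2.9), $D$ is defined by $4J+2$ polynomial inequalities of degree $O(n)$.

Choose the least $q$ with $(2J+1)e^52^{-q}\le\varepsilon/2$. Let $\Phi(\omega)$ be the product of the matrices $U^{(q)}$ of the steps, with later steps on the left. The exact factors in Lemma 2.4 have norm 1, and their product is $T(z(\omega))$. Therefore

$$\|\Phi(\omega)-T(z(\omega))\|\le e^{\varepsilon/2}-1\le\varepsilon,\qquad\omega\in D.$$

The trial outputs the pairs $(D,\Phi\hat w)$ for $w\in W_m$. They satisfy

$$\|\Phi(\omega)\hat w-T(z(\omega))w\Pi_0\|\le3\varepsilon,\qquad\omega\in D. \tag{3.4}$$

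By (F3) and the remark after (2.2), this proves (a).

The vertices (3.3) are affine in $\omega$, and degrees add under matrix multiplication. So $\Phi$ has degree $O(Jnq)=L_\varepsilon^{O(1)}$. It is here that the linearity of (2.6) is essential. The coefficient lengths are also $L_\varepsilon^{O(1)}$: after denominators are cleared, this follows from (2.5), (2.11) and the submultiplicativity of the sum of the absolute values of the coefficients. Each calculation involves polynomials in $\omega$ and at most one further variable, so a trial takes $L_\varepsilon^{O(m)}$ bit operations.

*Success for one vector.* Fix a unit vector $x$. With probability at least $\frac78$, Lemma 2.6 applied to $\tilde p$ provides $\omega$ and $w$. Condition on such a $\tilde p$, and put $z^*=z(\omega)$, so that $\|z^*\|\le1$. By (2.3), $d\ge\gamma/2$ on the segment from $\tilde p+A\omega$ to $z^*$. By (2.6), $T$ changes along this segment by at most $\varepsilon/2$. Hence

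$$\|A^{\mathrm T}T(z^*)wc(x)-A^{\mathrm T}x\|\le\varepsilon. \tag{3.5}$$

The points $z_0$ and $z^*$ do not depend on $\tilde u$. Apply Lemma 2.5 with $2\eta$ in place of $\eta$, and then (2.3). We obtain

$$d(z_0+t_ju)\ge\eta t_j,\qquad d(z^*+t_ju)\ge\eta t_j,\qquad j=1,\dots,J, \tag{3.6}$$

except with probability at most $2J\cdot88n^4\eta^2<\frac18$. If (3.6) holds, then every step of (3.3) satisfies (2.10), for the following reasons.

- A step between the parameters $t_j$ and $t_{j+1}$, $j\ge1$, has length at most $\theta t_j\sqrt n=\eta t_j/(32\sqrt n)$. Both of its ends have $d\ge\eta t_j$.
- The first and last steps have length at most $\gamma^2\sqrt n\le\gamma/(128\sqrt n)$. They start at points with $d\ge\gamma/4$.
- The middle step has length at most 2. It starts at a point with $d\ge\eta/\gamma\ge128n$.

Thus, with probability at least $\frac34$, (3.5) holds for some $\omega\in D$ and $w\in W_m$.

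*Success for all vectors.* The unit sphere has an $\varepsilon$-net of at most $(3/\varepsilon)^n$ points. We run $O(n\log(3/\varepsilon))$ independent trials and collect their outputs. With probability at least $\frac34$, each point of the net satisfies (3.5) in some trial. By (2.2), every unit vector then satisfies (3.5) with $3\varepsilon$ on the right. Together with (3.4) and homogeneity, this gives (b) with $6\varepsilon$. □

For the applications we use the following result (Basu, Pollack and Roy, 2006, Chapter 13). Suppose that we are given $\sigma$ integer polynomials in $k$ variables, of degree at most $\mu\ge2$ and with coefficients of at most $\tau$ bits. Then all their realizable sign patterns, with an algebraic sample point for each, can be computed in $(\sigma\mu)^{O(k)}\tau^{O(1)}$ bit operations. Rational functions can be evaluated at these points in time polynomial in the sizes involved and the number of digits required.

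Consider now sets of the form

$$\Lambda=\Big\{h_0+\sum_{j=1}^l\tau_jh_j\ \Big|\ \tau\in[0,1]^l\Big\}\subset\mathfrak a,\qquad c(\Lambda)\subset\Lambda. \tag{3.7}$$

A single point of $\bar C$ is an example. Another is a box whose lower and upper bounds are both nonincreasing, because sorting a vector keeps it in such a box. So (3.7) covers any system of finite bounds $\underline\lambda_j\le\lambda_j(x)\le\overline\lambda_j$ on the ordered eigenvalues.

**Theorem 3.2.** *Let $G$ be compact, connected and polar, and let $\Lambda$ satisfy (3.7). Let $\Sigma\subset\mathbb R^m$ be given by a Boolean formula in polynomial inequalities. There is a randomized algorithm that takes $L_\varepsilon^{O(m)}$ bit operations and either reports failure or returns a rational $\hat x$ with*

$$\operatorname{dist}(\hat x,G\Lambda)\le\varepsilon,\qquad\operatorname{dist}(A^{\mathrm T}\hat x,\Sigma)\le\varepsilon. \tag{3.8}$$

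*If $A^{\mathrm T}x\in\Sigma$ for some $x\in G\Lambda$, it returns a point with probability at least $\frac34$.*

*In particular, suppose that (1.1)–(1.3) is feasible for such a $\Lambda$. In the same time and with the same probability, one finds a point within $\varepsilon$ of $G\Lambda$ that violates (1.3) by at most $\varepsilon$ and whose value exceeds the global minimum by at most $\varepsilon$.*

**Proof.** By scaling, assume that $\|A\|\le1$ and $\sum_j\|h_j\|\le1$. Apply Theorem 3.1 with $\varepsilon/2$. For $\omega\in D_i$ and $\nu\in\mathbb R^m$, let $\tau_j$ be the point of $[0,1]$ nearest to $\nu^{\mathrm T}A^{\mathrm T}\Phi_i(\omega)h_j$. Let $c_i(\omega,\nu)$ be the corresponding point of $\Lambda$.

For every $c\in\Lambda$ there is a $\nu$ with

$$A^{\mathrm T}\Phi_i(\omega)c_i(\omega,\nu)=A^{\mathrm T}\Phi_i(\omega)c.$$

Indeed, minimize $\frac12\|\tau\|^2$ over the $\tau\in[0,1]^l$ that give this value, and take for $\nu$ the multipliers of these $m$ linear equations.

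For each $i$ we solve the system

$$\omega\in D_i,\qquad y\in\Sigma,\qquad\|A^{\mathrm T}\Phi_i(\omega)c_i(\omega,\nu)-y\|\le\varepsilon/2 \tag{3.9}$$

in the $3m$ variables $(\omega,\nu,y)$. To do so, we first list the sign patterns that decide which $\tau_j$ equal 0 or 1. For each pattern, (3.9) becomes a polynomial system. The total cost is $L_\varepsilon^{O(m)}$.

If a solution is found, we return $\Phi_i(\omega)c_i(\omega,\nu)$ rounded to within $\varepsilon/2$, and (3.8) follows from (a). If $x\in G\Lambda$ and $A^{\mathrm T}x\in\Sigma$, then $c(x)\in\Lambda$. So one of the systems is solvable whenever (b) holds.

For the last statement, append $f$ to $A$, include an upper bound on the objective in $\Sigma$, and bisect on this bound using the same maps $\Phi_i$ throughout. □

The next result places no condition on the spectral constraints.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, a randomized algorithm computes rational matrices $Q_1,\dots,Q_N$ in $(L/\varepsilon)^{O(m)}$ bit operations, such that $\|Q_i-g_i\Pi_0\|\le\varepsilon$ for some $g_i\in G$. With probability at least $\frac34$,*

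$$\min_i\|A^{\mathrm T}Q_ic(x)-A^{\mathrm T}x\|\le\varepsilon\|x\|\qquad\text{for all }x\in\mathbb R^n. \tag{3.10}$$

**Proof.** Apply Theorem 3.1 with $\varepsilon/3$. The entries of $\Phi_i$ lie in $[-2,2]$ on $D_i$. To the polynomials defining $D_i$, add those that compare each entry with each multiple of $\varepsilon/(3n)$ in $[-3,3]$. At two points of $D_i$ with the same sign pattern, the values of $\Phi_i$ differ in norm by at most $\varepsilon/3$. For each pattern that occurs in $D_i$, output the value of $\Phi_i$ at the sample point, rounded to within $\varepsilon/3$. □

To apply this theorem, let $\Lambda$ be any subset of $\bar C$ in the unit ball. Append $f$ to $A$, scale the resulting matrix to have norm at most 1, and write equations as pairs of inequalities. Then (1.1)–(1.3) is replaced by the problems

$$\min\{f^{\mathrm T}Q_ic\mid c\in\Lambda,\ A^{\mathrm T}Q_ic\le b+\varepsilon\mathbf 1\},\qquad i=1,\dots,N. \tag{3.11}$$

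When (3.10) holds, the least of their values is at most the global minimum plus $\varepsilon$. Each point $Q_ic$ lies within $\varepsilon$ of $G\Lambda$. If $\Lambda$ is defined by any number of linear inequalities in the ordered eigenvalues, then the problems (3.11) are linear programs, although the set (1.2) is in general not convex. Any function of the spectrum may also be added to the objective, since it depends only on $c$.

Finally we show that the exponent in Theorem 3.2 has the right order.

**Lemma 3.4.** *If the bound in Theorem 3.2 could be replaced by $L_\varepsilon^{o(m)}$, then the randomized exponential time hypothesis would be false.*

**Proof.** Given $k$ lists of $N$ integers of $O(k\log N)$ bits, the $k$-SUM problem asks for one entry from each list with sum zero. Under the hypothesis it cannot be solved in time $N^{o(k)}$ (Pătraşcu and Williams, 2010).

Let $B_j$ be the diagonal matrix of the $j$th list. On the orbit of $k$-tuples $(u_ju_j^{\mathrm T})$ with $\|u_j\|=1$, take the $m=2k$ linear forms $y_j=u_j^{\mathrm T}B_ju_j$ and $y_j'=u_j^{\mathrm T}B_j^2u_j$. Define $\Sigma$ by $y_j'=y_j^2$ for all $j$ and $\sum_jy_j=0$. A solution of $k$-SUM gives a feasible point.

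Conversely, $y_j'-y_j^2=\|(B_j-y_jI)u_j\|^2$, so $y_j$ is within $(y_j'-y_j^2)^{1/2}$ of an entry of the $j$th list. For a suitable $\varepsilon$ with $\log(1/\varepsilon)=O(k\log N)$, any point satisfying (3.8) therefore yields entries whose sum is less than 1 in modulus, and hence is zero. □

## 4. Discussion

Neither assumption on the group can simply be omitted. The disconnected group of sign changes has the orbit $\{-1,1\}^n$, on which one linear equation is the partition problem. The connected group $SO(N)^3$ acts on tensors of order three without being polar in general. Maximizing one linear form on its orbit of unit rank one tensors is NP-hard (Hillar and Lim, 2013).

Theorem 3.2 cannot be expected to hold for every polytope $\Lambda$. Even for the trivial group, minimizing $y_1-y_2^2$ over a polytope is NP-hard (Pardalos and Vavasis, 1991). This accounts for the different dependence on $\varepsilon$ in Theorems 3.2 and 3.3.

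The algorithms use only the bound $m$ on the number of negative eigenvalues, which follows from local optimality in (2.13). Theorem 2.1 gives the sharp bound at a global solution. The use of a random path to avoid a singular set of codimension two is borrowed from homotopy methods for polynomial equations (for example, Beltrán and Pardo, 2009). Here the end of the path is left as an unknown, which is affordable because the continuation equation is linear.

Our bounds show polynomial solvability, but the degrees are far too large for practical computation. We have not removed the randomization for general polar groups, and we do not decide exact feasibility. For a product of circles and one linear inequality, exact feasibility already includes the comparison of a sum of square roots with an integer, for which no polynomial algorithm is known to us.
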